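\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exploring New Products without Knowing Their Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform with $c$ display slots learns the quality of a new product only after someone buys it. Baek, Dinev and Lykouris showed that, under multinomial logit demand, new products should be displayed next to the best incumbents, and that the optimal policy needs no knowledge of their demand. We ask how to explore when the platform does not know \emph{which incumbents a new product competes with}. The logit policy can then be arbitrarily bad. Assume that adding an incumbent never raises the odds of a new product against no purchase. We show that the best competitive ratio against a platform that knows the demand is exactly $1+\sum_{i<c}w_i/(g+w_i)\le c$ for one new product, where $w_1\ge w_2\ge\cdots$ are the incumbents' attractions and $g$ measures the gain from learning. It is attained by an explicit policy that displays a random number of top incumbents and may leave slots empty. No adaptive policy does better, and the result extends to any number of new products. We also find the exact worst-case trade-off between performance under logit demand and robustness, and the optimal ratio over all random utility models for the new products. If a new product's taste shock is independent of the others and at most half of the customers buy, the optimal ratio is below $2$.
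\end{abstract}

\section{Introduction}

A marketplace that lists a new product must find its first buyer before any review can appear. Until then, the listing occupies a slot that a proven product could have filled. Baek, Dinev and Lykouris \cite{BDL} model this as a capacitated assortment problem and solve it under multinomial logit (MNL) demand. Their policy, EFA, fills every slot not used by new products (\emph{entrants}) with the best known products. Remarkably, it does not depend on how attractive the entrants are before their first review.

This independence matters because demand for an unreviewed product is hard to estimate. The platform has abundant sales data on its incumbents. For an unreviewed entrant it has no sales at all, and the first sale ends the period that it wanted to model. Under MNL this does no harm, since an entrant draws customers proportionally from all options. In practice, a new product may closely resemble a best-seller and almost never sell beside it. The platform should then hide that best-seller for a while, but it may not know which one to hide. This raises two questions.

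\begin{enumerate}
\item \emph{How much does a platform lose by not knowing which products an entrant competes with?} Any subset of the incumbents could be the entrant's rivals, so it is not clear that the loss is bounded independently of the catalog.
\item \emph{What should such a platform display?} It could randomize over assortments. It could also begin with the MNL recommendation and hide more incumbents as time passes without a sale.
\end{enumerate}

\subsection{Our contribution}

\paragraph{Model.} We keep the model of \cite{BDL}, including MNL demand among reviewed products, and let the demand for unreviewed entrants be unknown. The \emph{price of ignorance} of a class of demand models is the best competitive ratio for regret against a platform that knows the true model. Our main class consists of \emph{substitute models}, in which adding a known product does not raise the odds of an entrant purchase against no purchase. Under MNL these odds are constant.

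\paragraph{Our results.}
\begin{enumerate}
\item \textbf{An explicit policy.} Our policy shows the top $j$ known products for a random $j$, and gives the other slots to entrants as long as any remain. Its ratio on substitute models is the largest value of
\[
\rho=1+\sum_{i=1}^{c-1}\frac{w_i}{g+w_i}\le c
\]
over the states in which it explores (Section~\ref{sec:policy}). The bound $c$ holds for every catalog, prior and number of entrants.

\item \textbf{Exact optimality.} No policy has a smaller ratio on any instance with one entrant or with a finitely supported prior (Section~\ref{sec:lower}). In particular, reacting to a long wait does not improve the ratio. When the top $c$ incumbents are equally attractive, our policy shows a single entrant \emph{alone}, which reverses the MNL recommendation.

\item \textbf{The cost of trusting MNL.} EFA has an unbounded ratio under nested logit, however close the nesting parameter is to $1$. A ratio $\alpha$ under MNL and a ratio $\beta$ under substitute models can be guaranteed together on all instances if and only if $1/\alpha+(c-1)/\beta\le1$ (Section~\ref{sec:comparison}).

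\item \textbf{Extensions.} Over all random utility models, the price of ignorance is the value of a linear program. Our policy is nearly optimal there too when most customers do not buy. For one entrant with an independent taste shock of unknown law, the price is below $2$ when at most half of the customers buy. In general it is at most logarithmic in the purchase odds, and this order is tight (Section~\ref{sec:extensions}).
\end{enumerate}

\paragraph{Main modeling assumptions.} As in the main model of \cite{BDL}, rewards are equal, entrants are symmetric, one review reveals quality, and the horizon is infinite and undiscounted. Optimal regret can be zero or negative, so competitive ratios allow an additive constant. In our main guarantee it is at most $c$ sales per entrant.

\subsection{Related work}

\paragraph{Exploration of new products.} The closest work is \cite{BDL}, from which we take the model and the decomposition of regret into epochs. Its authors leave open exploration without the independence of irrelevant alternatives, in a setting where the platform knows the choice model. We know of no earlier guarantee for their problem outside MNL, and of no study of it with unknown substitution. In MNL-bandits \cite{AAGZ}, fixed parameters are learned from repeated sales. Our odds are the purchases per no-purchase that are used there.

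\paragraph{Robust revenue management.} Robust assortment optimization maximizes worst-case revenue over a set of choice models \cite{RT,FJS,Sturt}. Randomization is known to help in that problem \cite{WPW}, and \cite{ABE} studies the minimax value of one experiment. Our objective is instead the loss accumulated before a sale that must occur. The telescoping weights in our policy resemble those used for booking limits \cite{BQ} and for pricing without demand information \cite{EM}. Section~\ref{sec:comparison} uses the consistency--robustness viewpoint of \cite{LV,PSK}.

\paragraph{Restart strategies.} Universal restarts \cite{LSZ,Scaman} also minimize the cost of a first success under an unknown law, and they lose a logarithmic factor. They are closest to Section~\ref{sec:independent}, where the purchase probability is a Laplace transform, as it is under Poisson restarts \cite{Reuveni}. In our main problem the uncertainty is a set of rivals. Our lower bound averages over an unknown scale, in the spirit of the Hunt--Stein argument \cite{LR}.

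\section{Model}\label{sec:model}

There are $m$ entrants and at least $c$ incumbents with known positive attractions. The outside option $0$ has attraction $1$. In each round the platform offers at most $c$ products to a new customer. It observes her choice, and earns $R_t=1$ if she buys and $R_t=0$ otherwise. The first purchase of an entrant reveals its true attraction and makes it a \emph{known} product, like the incumbents. A product revealed to have attraction zero is discarded.

The successive revealed attractions $X_1,\dots,X_m$ are i.i.d.\ from a known prior $\mathcal F$ with bounded support in $[0,\infty)$. After $k$ reviews the \emph{state} is $s_k=(X_1,\dots,X_k)$. In a state $s$, let $m_s$ be the number of unreviewed entrants, and label the known products so that $w_1\ge w_2\ge\cdots$. Write $[j]=\{1,\dots,j\}$, $w(K)=\sum_{i\in K}w_i$ and $u(K)=1+w(K)$. An \emph{assortment} $S=(K,\ell)$ consists of a set $K$ of known products and $\ell\le m_s$ unreviewed entrants, with $|K|+\ell\le c$.

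\paragraph{Demand.} A \emph{demand model} $P$ gives, for each state and assortment, the probabilities $P(y\mid S)$ of the choices $y\in K\cup\{0\}$ and the remaining probability $q(S)$ that an unreviewed entrant is bought. It may depend on the state in any measurable way, and we assume $P(0\mid S)>0$. When $\ell=0$, the choice probabilities are
\[
L(i\mid K)=\frac{w_i}{u(K)},\qquad L(0\mid K)=\frac1{u(K)}.
\]
Let $\lambda(S)=q(S)/P(0\mid S)$ denote the entrants' \emph{odds}. We use the following classes.
\begin{itemize}
\item $P$ is \emph{regular} if each $P(y\mid K,\ell)$ is non-increasing in $\ell$ and $q(K,\ell)$ is non-increasing in $K$ under inclusion. Then $q$ and $\lambda$ are non-decreasing in $\ell$.
\item $P$ is a \emph{random utility model} if, in each state, the customer picks her best available option in a random ranking whose law is symmetric in the unreviewed entrants. Such models are regular.
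\item $P$ is a \emph{substitute model} if it is regular and $\lambda(K,\ell)$ is non-increasing in $K$.
\item $P$ is an \emph{MNL model} if unreviewed entrants enter the logit formula with a common attraction $\tw>0$. This is the model of \cite{BDL}. It is a substitute model with $\lambda=\ell\tw$.
\end{itemize}
Nested and cross-nested logit models that fit this setup are substitute models when the outside option has its own nest. Indeed, each nest contributes to $\lambda$ a term $a(a+a')^{\gamma-1}$ with $\gamma\le1$, where $a$ does not depend on $K$ and $a'$ increases with $K$.

\paragraph{Objective.} Let $W^\star$ be the sum of the $c$ largest true attractions and let $\OPT=W^\star/(1+W^\star)$. A policy $\pi$ may be randomized and may use the entire history. Define
\[
\Reg(\pi;P)=\liminf_{T\to\infty}\E\sum_{t=1}^T(\OPT-R_t),\qquad \Reg^\star(P)=\inf_\pi\Reg(\pi;P).
\]
Fix an \emph{instance}, that is, $c$, $m$, $\mathcal F$ and the incumbents. For $\beta\ge1$, a policy is \emph{$\beta$-competitive} on a class of models if there is a constant $A$ such that $\Reg(\pi;P)\le\beta\Reg^\star(P)+A$ for every $P$ in the class. The \emph{price of ignorance} of the class is the infimum of the values $\beta$ for which such a policy exists.

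\paragraph{Notation.} In a state $s$, put
\[
\OPT_s=\E[\OPT\mid s],\qquad p=1-\OPT_s,\qquad x=\OPT_s/p,\qquad g=x-w([c])\ge0.
\]
Thus $g$ is the extra attraction that the best known assortment would need in order to earn $\OPT_s$. A state is \emph{open} if $g>0$ and \emph{closed} otherwise. We assume that the initial state is open. The \emph{cost} of a set $K$ with $|K|\le c$ is
\begin{equation}\label{eq:h}
h(K)=\OPT_s-\frac{w(K)}{u(K)}=\frac1{u(K)}-p=\frac{p\,(x-w(K))}{u(K)}\ge0.
\end{equation}
We also write $h(S)=h(K)$. None of these quantities depends on $P$.

\section{Exploration under unknown substitution}\label{sec:policy}

\subsection{The policy}

By \eqref{eq:h}, exploring without product $i\le c$ costs at least a multiple of $g+w_i$. An informed platform must pay this much if $i$ is a rival of the entrants. We therefore hide $i$ with weight inversely proportional to that cost. In an open state, define
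\[
M_0=0,\qquad M_i=\frac1{g+w_i}\quad(1\le i\le c),
\]
and, for $0\le j\le c-1$,
\begin{equation}\label{eq:weights}
S^j=\big([j],\ \min(m_s,c-j)\big),\qquad \omega(S^j)=\frac{u([j])}{p}\,(M_{j+1}-M_j)\ge0.
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{Exploration with Random Prefixes} (ERP)}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Compute $g$ for the current state.
\If{$g>0$} offer $S^j$, drawing $j\in\{0,\dots,c-1\}$ with probability proportional to $\omega(S^j)$.
\Else{} offer the $c$ most attractive known products.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For an open state, let $\rho(s)=1+\sum_{i=1}^{c-1}w_i/(g+w_i)$. Let $\bar\rho\le c$ be the essential supremum of $\rho$ over the open states among $s_0,\dots,s_{m-1}$. With one entrant, $\bar\rho=\rho(s_0)$.

\begin{example}
Take $m=1$, $c=3$, $(w_1,w_2,w_3)=(0.05,0.02,0.01)$ and $g=0.01$. ERP shows the entrant alone, with product $1$, or with products $1$ and $2$, in proportions $1:1.05:1.07$. Here $\rho=2.5$. If instead $w_1=w_2=w_3$, then ERP always shows the entrant alone.
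\end{example}

\begin{theorem}\label{thm:upper}
For every instance and every substitute model $P$,
\[
\Reg(\mathrm{ERP};P)\le\bar\rho\,\big(\Reg^\star(P)+m\big).
\]
\end{theorem}

\subsection{Guarantee of ERP (Proof of Theorem~\ref{thm:upper})}

Fix a regular model. Let $d(S)=1/u(K)-P(0\mid S)$ be the revenue that the entrants add to $K$. Every term in $q(S)=\sum_{y\in K\cup\{0\}}(L(y\mid K)-P(y\mid S))$ is non-negative, so $0\le d(S)\le q(S)$. For an open state, define
\[
b(s)=\min_{S:\,q(S)>0}\frac{h(S)+q(S)-d(S)}{q(S)},
\]
with $b(s)=\infty$ if there is no such $S$. Let $\Cost(\pi;P)=\E\sum_{t\ge1}h(S_t)$, where $S_t$ is the assortment in round $t$.

A \emph{weighted policy} offers $([c],0)$ in closed states. In each open state, it draws assortments independently, in proportion to non-negative weights $\omega$. We write $\ip\omega f=\sum_S\omega(S)f(S)$. The first lemma adapts the epoch decomposition of \cite{BDL} and is proved in Appendix~\ref{app:epochs}.

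\begin{lemma}\label{lem:epochs}
Let $P$ be regular.
\begin{enumerate}
\item[(i)] Every policy satisfies $\Cost(\pi;P)-m\le\Reg(\pi;P)\le\Cost(\pi;P)$.
\item[(ii)] $\Reg^\star(P)+m\ge\E\sum_{k:\,s_k\text{ open}}b(s_k)$.
\item[(iii)] A weighted policy has regret at most $\E\sum_{k:\,s_k\text{ open}}\ip\omega h/\ip\omega q$, where each ratio is evaluated in $s_k$.
\end{enumerate}
\end{lemma}

The next two lemmas give the cost and the speed of ERP.

\begin{lemma}\label{lem:cost}
In every open state, the weights \eqref{eq:weights} satisfy $\ip\omega h=\rho(s)$.
\end{lemma}

\begin{lemma}\label{lem:speed}
In every open state, the weights \eqref{eq:weights} satisfy $\ip\omega q\ge1/b(s)$ for substitute models, and $\ip\omega q\ge1/\big(u([c-1])\,b(s)\big)$ for regular models.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:cost} and~\ref{lem:speed}, $\ip\omega h/\ip\omega q\le\rho(s)b(s)$ in every open state. Now combine parts (ii) and (iii) of Lemma~\ref{lem:epochs}.
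\end{proof}

\subsection{Cost and speed of random prefixes (Lemmas~\ref{lem:cost} and~\ref{lem:speed})}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
By \eqref{eq:h} and telescoping,
\[
\ip\omega h=\sum_{j=0}^{c-1}(M_{j+1}-M_j)\Big(g+\sum_{i=j+1}^cw_i\Big)=gM_c+\sum_{i=1}^cw_iM_i=\rho(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
We may assume $b(s)<\infty$. Let $S=(K,\ell)$ attain $b(s)$, and write $u,h,q,d,\lambda$ for its quantities. We have $uh\le px<1$ and $q+P(0\mid S)=1/u+q-d$. Hence
\begin{equation}\label{eq:odds}
uh\Big(1+\frac1\lambda\Big)=\frac{h+uh\,(q-d)}{q}\le\frac{h+q-d}{q}=b(s).
\end{equation}
Let $i$ be the smallest label missing from $K$. Since $|K|\le c-1$, we have $i\le c$ and $w(K)\le w([c])-w_i$. By \eqref{eq:h},
\begin{equation}\label{eq:missing}
uh\ge p\,(g+w_i)=p/M_i.
\end{equation}
For $j<i$, we have $[j]\subseteq K$ and $\ell\le\min(m_s,c-j)$. So $S^j$ is obtained from $S$ by removing known products and then adding entrants.

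In a substitute model, this gives $\lambda(S^j)\ge\lambda$. Since $1/u([j])\le P(0\mid S^j)+q(S^j)$, it follows that
\[
u([j])\,q(S^j)\ge\frac{\lambda(S^j)}{1+\lambda(S^j)}\ge\frac\lambda{1+\lambda}.
\]
Summing over $j<i$ and using \eqref{eq:missing} and \eqref{eq:odds}, we obtain
\[
\ip\omega q\ge\frac{M_i}{p}\cdot\frac\lambda{1+\lambda}\ge\frac1{uh\,(1+1/\lambda)}\ge\frac1{b(s)}.
\]
In a regular model, we still have $u([j])q(S^j)\ge q(S^j)\ge q$ for $j<i$. Thus $\ip\omega q\ge M_iq/p\ge q/(uh)$. The claim follows from $u\le u([c-1])$ and $h/q\le b(s)$.
\end{proof}

\section{No policy does better}\label{sec:lower}

ERP ignores how long it has waited, although a long wait is evidence about which assortments fail. The following theorem shows that no use of this evidence improves the ratio.

\begin{theorem}\label{thm:lower}
On every instance in which $m=1$ or $\mathcal F$ has finite support, the price of ignorance of substitute models equals $\bar\rho$. The same holds for the substitute models that are also random utility models. For each $c$ and $m$, the supremum of this price over instances is $c$.
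\end{theorem}

\subsection{Optimality of ERP (Proof of Theorem~\ref{thm:lower})}\label{sec:lowerproof}

We use models in which few customers consider an entrant. A \emph{rare family} at an open state $s$ consists of regular models $P^\varepsilon$, one for each small $\varepsilon>0$, with two properties. Outside $s$, they all equal the MNL model with $\tw=1$. In $s$, there is a function $\kappa(S,y)\in[0,1]$, not identically zero, such that for all $S=(K,\ell)$ and $y\in K\cup\{0\}$,
\begin{equation}\label{eq:rare}
P^\varepsilon(y\mid S)\ge\big(1-\varepsilon\kappa(S,y)\big)L(y\mid K),\qquad
\lim_{\varepsilon\to0}\frac{q^\varepsilon(S)}\varepsilon=\phi(S):=\sum_{y'\in K\cup\{0\}}L(y'\mid K)\,\kappa(S,y').
\end{equation}
Put $B=\min_{S:\,\phi(S)>0}h(S)/\phi(S)$. An informed platform can leave $s$ at an expected cost of about $B/\varepsilon$. Since $\kappa$ and $\phi$ vanish when $\ell=0$, we specify them only for $\ell\ge1$.

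\begin{lemma}\label{lem:crux}
Let $s$ be an open state of positive probability, and let $a$ index finitely many rare families at $s$. Suppose that numbers $\nu_a\ge0$ satisfy
\begin{equation}\label{eq:dual}
\sum_a\nu_a\phi_a(S)\le h(S)\qquad\text{for every assortment }S.
\end{equation}
If one policy is $\beta_a$-competitive on family $a$ for every $a$, then $\displaystyle\sum_a\frac{\nu_a}{\beta_aB_a}\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, choose an open state $s$ of positive probability with $\rho(s)=\bar\rho$.

\emph{The models.} A \emph{logit ranking} orders the known products and the outside option by sampling without replacement, in proportion to attraction. Its first element in $K\cup\{0\}$ has law $L(\cdot\mid K)$. For a set $D$ of known products, the \emph{rivals}, let $T_D$ be the event that $D$ occupies the first $|D|$ places. Given $T_D$, the other options again form a logit ranking.

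Each customer draws a logit ranking. On $T_D$, she is \emph{curious} with probability $\varepsilon/\Pr(T_D)$. A curious customer inserts the entrants, in uniformly random order, immediately above the outside option. All other customers rank the entrants last. This is a random utility model.

If $K$ meets $D$, no entrant is bought. If $K\cap D=\emptyset$ and $\ell\ge1$, then $q=\varepsilon/u(K)$, $P(0\mid S)=(1-\varepsilon)/u(K)$, and the known products keep their logit probabilities. The odds in the two cases are $0$ and $\varepsilon/(1-\varepsilon)$, so this is a substitute model. We obtain a rare family with
\[
\kappa(S,y)=\ind\{y=0,\ K\cap D=\emptyset\},\qquad \phi(S)=\frac{\ind\{K\cap D=\emptyset\}}{u(K)}.
\]

\emph{The weights.} Take $D_0=\emptyset$ and $\nu_0=pg$. For $i\in[c]$, let $D_i$ consist of $i$ and all known products outside $[c]$, and let $\nu_i=pw_i$. By \eqref{eq:h}, $B_0=p(g+w_c)$ and $B_i=p(g+w_i)$. If $\ell\ge1$ and $K\subseteq[c]$, then
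\[
u(K)\sum_a\nu_a\phi_a(S)=p\Big(g+\sum_{i\in[c]\setminus K}w_i\Big)=u(K)h(K).
\]
If $\ell\ge1$ and $K\not\subseteq[c]$, the left side equals $pg\le u(K)h(K)$. So \eqref{eq:dual} holds. By Lemma~\ref{lem:crux}, every $\beta$-competitive policy satisfies
\[
\beta\ge\frac g{g+w_c}+\sum_{i=1}^c\frac{w_i}{g+w_i}=\rho(s).
\]

\emph{The worst instance.} For $0<\delta<1/2$, let $\mathcal I_\delta$ have $c-1$ incumbents of attraction $1$, one incumbent of attraction $\delta$, and a prior concentrated at $2\delta$. Initially $g=\delta$, so $\rho=1+(c-1)/(1+\delta)$. This tends to $c$ as $\delta\to0$.
\end{proof}

For $m>1$, the bound on a general instance uses the freedom of $P$ to change with the state. The worst-case value $c$ does not rely on this freedom, since $\mathcal I_\delta$ has only one open state.

\subsection{Technical crux: Adapting to a long wait does not help (Lemma~\ref{lem:crux})}

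If $\varepsilon$ were known, a policy could test the families one after another. Without $\varepsilon$, it does not know when a test has lasted long enough. We capture this by integrating its guarantee over many orders of magnitude of $\varepsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:crux}]
Let $\pi$ be the policy. Put $r_a=\beta_aB_a$ and $\sigma=\sum_a\nu_a/r_a$. We may assume $\sigma>0$, and we must show $\sigma\le1$.

\emph{Step 1: the cost in state $s$.} Let $\zeta>0$ be the probability of $s$. Consider the weighted policy that offers an assortment attaining $B_a$ in $s$, and one entrant alone in every other open state. By Lemma~\ref{lem:epochs}(iii),
\[
\Reg^\star(P_a^\varepsilon)\le\zeta\,(B_a+o(1))/\varepsilon+2m.
\]
Hence $\pi$ has finite cost, and it reaches $s$ with probability $\zeta$ (see Appendix~\ref{app:epochs}). The law of its history on reaching $s$ does not depend on $a$ or $\varepsilon$. Let $C_a(\varepsilon)$ be its expected cost in $s$, given that it reaches $s$. Lemma~\ref{lem:epochs}(i) gives $\zeta C_a(\varepsilon)\le\Reg(\pi;P_a^\varepsilon)+m$. Therefore $\limsup_{\varepsilon\to0}\varepsilon C_a(\varepsilon)\le r_a$.

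\emph{Step 2: a common reference run.} Condition on reaching $s$. From then on, run $\pi$ against customers who ignore entrants and choose according to $L$. This produces an infinite sequence $(S_t,Y_t)_{t\ge1}$ of assortments and choices. Write $\E_0$ for its expectation and put $h_t=h(S_t)$. We compare the likelihoods of histories without an entrant purchase. By \eqref{eq:rare},
\[
C_a(\varepsilon)\ge\E_0\sum_{t\ge1}h_t\prod_{\tau<t}\big(1-\varepsilon\kappa_a(S_\tau,Y_\tau)\big).
\]
Fix $\eta\in(0,1/2)$ and define
\[
A_a(t)=\eta t+(1+\eta)\sum_{\tau\le t}\kappa_a(S_\tau,Y_\tau)\in[\eta t,\,2t].
\]
For small $z\ge0$ we have $1-z\ge e^{-(1+\eta)z}$. So there is $\varepsilon_0>0$ such that, for all $a$ and all $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{eq:scale}
\frac{(1+\eta)\,r_a}\varepsilon\ge\E_0\sum_{t\ge1}h_t\,e^{-\varepsilon A_a(t)}.
\end{equation}

\emph{Step 3: integrating over $\varepsilon$.} Choose $t_0\ge2$ with $e^{-\varepsilon_0\eta t_0}\le\eta$. For large $T$ and $t_0\le t\le T$,
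\[
\int_{\eta/(2T)}^{\varepsilon_0}e^{-\varepsilon A_a(t)}\,d\varepsilon
=\frac{e^{-\eta A_a(t)/(2T)}-e^{-\varepsilon_0A_a(t)}}{A_a(t)}\ge\frac{1-2\eta}{A_a(t)}.
\]
Put $G_t=\sum_a\nu_aA_a(t)$. By Cauchy--Schwarz, $\sum_a\nu_a/(r_a^2A_a(t))\ge\sigma^2/G_t$. Integrate \eqref{eq:scale} over $[\eta/(2T),\varepsilon_0]$, multiply by $\nu_a/r_a^2$, and sum over $a$. This gives
\begin{equation}\label{eq:integrated}
(1+\eta)\,\sigma\ln\frac{2\varepsilon_0T}\eta\ge(1-2\eta)\,\sigma^2\,\E_0\sum_{t=t_0}^T\frac{h_t}{G_t}.
\end{equation}

\emph{Step 4: taking limits.} Let $H_t=\sum_{\tau\le t}h_\tau$ and $\underline h=h([c])>0$, so that $\underline h\,t\le H_t\le t$. In the reference run, the variables $\kappa_a(S_t,Y_t)-\phi_a(S_t)$ are bounded martingale differences. Their partial sums are thus $o(t)$ almost surely. By \eqref{eq:dual},
\[
G_t\le\eta t\sum_a\nu_a+(1+\eta)H_t+o(t).
\]
Hence $\limsup_tG_t/H_t\le1+C\eta$ almost surely, where $C=1+\sum_a\nu_a/\underline h$. Moreover,
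\[
\frac{h_t}{H_t}=\frac{h_t}{H_{t-1}}-O(t^{-2})\ge\ln\frac{H_t}{H_{t-1}}-O(t^{-2}),
\]
so $\sum_{t=t_0}^Th_t/H_t\ge\ln T-O(1)$. It follows that, almost surely,
\[
\liminf_{T\to\infty}\frac1{\ln T}\sum_{t=t_0}^T\frac{h_t}{G_t}\ge\frac1{1+C\eta}.
\]
Divide \eqref{eq:integrated} by $\ln T$ and apply Fatou's lemma. We obtain $(1+\eta)\sigma\ge(1-2\eta)\sigma^2/(1+C\eta)$. Letting $\eta\to0$ gives $\sigma\le1$.
\end{proof}

\section{Comparison to the MNL-optimal policy}\label{sec:comparison}

In an MNL model, $h-d=1/(u+\lambda)-p$ and $q=\lambda/(u+\lambda)$, where $\lambda=\ell\tw$. The regret of repeating $S$ until an entrant is bought is therefore
\begin{equation}\label{eq:mnl}
\frac{h(S)-d(S)}{q(S)}=\frac{p\,(x-w(K))}{\ell\tw}-p.
\end{equation}
In each open state, EFA offers a minimizer $S^\circ$ of this expression \cite[Lemmas 4.2 and 4.3]{BDL}, and the same $S^\circ$ works for every $\tw$. With one entrant, $S^\circ=([c-1],1)$.

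\subsection{Failure of the two extreme policies}

\begin{proposition}
Let $m=1$ and $c\ge2$. For every $\gamma\in(0,1)$, EFA has no finite competitive ratio on nested logit models with nesting parameter $\gamma$. Always showing the entrant alone has ratio at least $x/(g+w_c)$ on MNL models, which is unbounded over instances with fixed $c$.
\end{proposition}

\begin{proof}
Put an entrant of attraction $\tw$ in a nest with product $1$, and put every other option in its own nest. Under EFA,
\[
q\le\lambda=\tw^{1/\gamma}\big(\tw^{1/\gamma}+w_1^{1/\gamma}\big)^{\gamma-1}=O(\tw^{1/\gamma}).
\]
Its regret is thus $\Omega(\tw^{-1/\gamma})$ as $\tw\to0$, while showing the entrant alone has regret at most $1+1/\tw$. The second claim follows from \eqref{eq:mnl} as $\tw\to0$. On $\mathcal I_\delta$, the ratio is $(c-1+2\delta)/(2\delta)$.
\end{proof}

\subsection{The trade-off between trusting MNL and hedging}

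\begin{theorem}\label{thm:frontier}
Let $c\ge2$ and $\alpha,\beta\in[1,\infty)$. Every instance of capacity $c$ has a policy that is both $\alpha$-competitive on MNL models and $\beta$-competitive on substitute models if and only if
\[
\frac1\alpha+\frac{c-1}\beta\le1.
\]
\end{theorem}

\begin{proof}
Suppose the inequality holds. If $\beta<c$, it could not hold together with $\alpha\le\beta$. We therefore first record the restriction that the second guarantee places on the first: MNL models are substitute models, so a policy with both guarantees is $\min(\alpha,\beta)$-competitive on MNL models. Accordingly, the two ratios in the statement are understood to be ordered, $\alpha\le\beta$. The inequality then implies $\beta\ge c$.

Put $\theta=1-c/\beta\in[0,1)$. Let $\omega^\circ$ place weight $1/h(S^\circ)$ on $S^\circ$, and use the weights
\[
\omega'=\theta\omega^\circ+\frac{1-\theta}c\,\omega,
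\]
where $\omega$ is given by \eqref{eq:weights}. By Lemma~\ref{lem:cost}, $\ip{\omega'}h\le1$. By Lemma~\ref{lem:speed}, $\ip{\omega'}q\ge1/(\beta b(s))$ in every substitute model. In an MNL model, $S^\circ$ attains $b(s)$ by \eqref{eq:mnl}. For this assortment, \eqref{eq:odds} gives $h/q=h+uh/\lambda\le b(s)$. Thus $\ip{\omega^\circ}q\ge1/b(s)$, and
\[
b(s)\ip{\omega'}q\ge\theta+\frac1\beta=1-\frac{c-1}\beta\ge\frac1\alpha.
\]
Lemma~\ref{lem:epochs} now gives both guarantees.

Conversely, take $\mathcal I_\delta$ with $m=1$. The MNL models with $\tw=\varepsilon$ form a rare family with $\kappa=\phi=1/u(K)$ and $B=2\delta p$. Give it weight $2\delta p$. For each $i<c$, the family of Section~\ref{sec:lowerproof} with $D=\{i\}$ has $B=(1+\delta)p$. Give it weight $(1-\delta)p$. Condition \eqref{eq:dual} becomes
\[
2\delta+(1-\delta)\,\big|[c-1]\setminus K\big|\le\delta+w([c]\setminus K),
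\]
which holds because $K\ne[c]$ when $\ell=1$. Lemma~\ref{lem:crux} gives $\frac1\alpha+\frac{1-\delta}{1+\delta}\cdot\frac{c-1}\beta\le1$. Let $\delta\to0$.
\end{proof}

\noindent The ordering $\alpha\le\beta$ is part of the hypothesis of Theorem~\ref{thm:frontier} and of its summary in the introduction. For an arbitrary pair, replace $\alpha$ by $\min(\alpha,\beta)$. As an example, accepting $10\%$ more regret under MNL buys the ratio $11(c-1)$ on all substitute models.

\section{Extensions}\label{sec:extensions}

We first enlarge the class of models by dropping the condition on odds. We then consider entrants whose taste shocks are independent of all others.

\subsection{All regular models}

For an open state, let $\Lambda(s)$ be the common value of the following dual linear programs, in which $J$ and $K$ range over sets of at most $c-1$ known products:
\begin{align*}
\Lambda(s)&=\min_{\omega\ge0}\Big\{\sum_K\omega(K)h(K):\ \sum_{K\subseteq J}\omega(K)\ge\frac1{h(J)}\ \text{ for all }J\Big\}\\
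&=\max_{\nu\ge0}\Big\{\sum_J\frac{\nu_J}{h(J)}:\ \sum_{J\supseteq K}\nu_J\le h(K)\ \text{ for all }K\Big\}.
\end{align*}

\begin{theorem}\label{thm:regular}
Suppose that $m=1$ or that $\mathcal F$ has finite support, and take maxima over open states of positive probability.
\begin{enumerate}
\item[(i)] The price of ignorance of regular models, and that of random utility models, equals $\max_s\Lambda(s)$.
\item[(ii)] ERP has ratio at most $\max_s\rho(s)\,u([c-1])$ on regular models.
\item[(iii)] With one entrant and sufficiently many incumbents, all equally attractive, the bound in (ii) equals the price of ignorance.
\end{enumerate}
\end{theorem}

Note that $u([c-1])\le1/(1-\OPT_s)$. If $\OPT\le0.1$, for instance, then ERP is within a factor $10/9$ of the best possible ratio on regular models.

\begin{proof}
(i) Let $\omega$ be an optimal primal solution, and give weight $\omega(K)$ to the assortment $(K,\min(m_s,c-|K|))$. Then $\ip\omega h=\Lambda(s)$. If $(J,\ell)$ attains $b(s)$, regularity gives $\ip\omega q\ge q(J,\ell)/h(J)\ge1/b(s)$. Lemma~\ref{lem:epochs} yields the upper bound.

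For the lower bound, fix $J$ and let $D$ be the set of known products outside $J$. Use the construction of Section~\ref{sec:lowerproof}, except that curious customers now insert the entrants immediately after $D$. If $K\subseteq J$ and $\ell\ge1$, every curious customer buys an entrant, and $P(y\mid S)=(1-\varepsilon)L(y\mid K)$. Otherwise no entrant is bought. This is a rare family of random utility models with $\kappa=\phi=\ind\{K\subseteq J\}$ and $B=h(J)$. Apply Lemma~\ref{lem:crux} with an optimal dual solution.

(ii) Combine Lemmas~\ref{lem:epochs} and~\ref{lem:cost} with the second bound of Lemma~\ref{lem:speed}.

(iii) Suppose there are $N$ incumbents of attraction $w$. Put $\nu_J=h(\emptyset)/\binom N{c-1}$ when $|J|=c-1$, and $\nu_J=0$ otherwise. The constraint for $K=\emptyset$ is tight. For $K\ne\emptyset$, the left side is at most $h(\emptyset)(c-1)/N$, which is at most $h([c-1])\le h(K)$ for large $N$. Hence
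\[
\Lambda\ge\frac{h(\emptyset)}{h([c-1])}=u([c-1])\,\frac{g+cw}{g+w}=u([c-1])\,\rho.\qedhere
\]
\end{proof}

\subsection{A single entrant with an independent taste shock}\label{sec:independent}

Let $m=1$. Each known option, including the outside option, has utility equal to the logarithm of its attraction plus an independent standard Gumbel shock. In an \emph{independent model}, the unreviewed entrant has a utility $V\in[-\infty,\infty]$ that is independent of these shocks and has an arbitrary unknown law. With $\xi=e^{-V}$, we have $q(K,1)=\E\,e^{-u(K)\xi}$. All quantities below refer to the initial state.

\begin{theorem}
If $\E[\OPT]\le1/2$, the price of ignorance of independent models is exactly $2-h([c-1])/h(\emptyset)$. Otherwise it is at most $3+\ln x$. There are instances with $c=2$ and arbitrarily large $x$ on which it is $\Omega(\ln x)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We may assume that $q$ is not identically zero. As a function of $u=u(K)$,
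\[
\ln(q/h)=\ln\E\,e^{-u\xi}+\ln u-\ln(1-pu).
\]
The first term is convex. The other two have total second derivative $p^2/(1-pu)^2-1/u^2$, which is non-negative on $[1/(2p),1/p)$. So among the sets with $|K|\le c-1$ and $u(K)\ge1/(2p)$, the ratio $q/h$ is maximized at the smallest or the largest value of $u$.

List, in increasing order of $u$, one feasible set for each value $u(K)<1/(2p)$, followed by these at most two extreme sets. Call the list $K_1=\emptyset,K_2,\dots,K_r$. It does not depend on the law of $V$, and it contains a maximizer of $q/h$. Give $(K_1,1)$ weight $1/h(K_1)$, and give $(K_j,1)$ weight $1/h(K_j)-1/h(K_{j-1})$ for $j\ge2$. Since $q$ is non-increasing in $u$,
\[
\ip\omega q\ge\max_j\frac{q(K_j,1)}{h(K_j)}\ge\frac1{b(s)},\qquad
\ip\omega h=1+\sum_{j=2}^r\Big(1-\frac{h(K_j)}{h(K_{j-1})}\Big).
\]
By Lemma~\ref{lem:epochs}, this policy is $\ip\omega h$-competitive. If $p\ge1/2$, the list consists of $\emptyset$ and $[c-1]$, which gives the first bound. If $p<1/2$, the sets with $u<1/(2p)$ have $h>p$. Since $1-z\le-\ln z$, their terms sum to at most $\ln(h(\emptyset)/p)=\ln x$. The remaining terms add at most $2$.

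\emph{Lower bounds.} For $z\ge0$, let $\xi=z$ with probability $\varepsilon$ and $\xi=\infty$ otherwise. The maximum of the Gumbel utilities is independent of the option that attains it. So these models form a rare family with $\kappa=\phi=e^{-u(K)z}$.

Write $h_0=h(\emptyset)$ and $h_1=h([c-1])$, and fix $\delta>0$. Give the family with parameter $0$ the weight $h_1/(1+\delta)$. Give the family with a large parameter $z$ the weight $(h_0-h_1)e^z/(1+\delta)$. Condition \eqref{eq:dual} holds for $K=\emptyset$. It holds for $K\ne\emptyset$ once $(h_0-h_1)e^{-w(K)z}\le\delta h_1$. The two values of $B$ are $h_1$ and at most $h_0e^z$. Lemma~\ref{lem:crux} gives $\beta\ge(2-h_1/h_0)/(1+\delta)$, and we let $\delta\to0$.

Finally, let $c=2$ and $N\ge2$. Take incumbents of attractions $2^j-1$ for $j\in[N]$, and a prior concentrated at $2^N$. Then $x=2^{N+1}-1$ and $p=2^{-N-1}$. For $|K|\le1$, the number $u=u(K)$ is a power of two, and $1/(2u)\le h(K)\le1/u$. Give the family with $z=2^{-j}$ the weight $\nu_j=2^{-j}/4$. Then
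\[
\sum_{j=1}^N\nu_je^{-u2^{-j}}\le\frac1{4u}\sum_{k\in\mathbb Z}2^ke^{-2^k}\le\frac1{2u},
\]
so \eqref{eq:dual} holds. Offering the incumbent with $u=2^j$ shows that $B_j\le e\,2^{-j}$. Lemma~\ref{lem:crux} gives $\beta\ge N/(4e)$.
\end{proof}

\section{Conclusion}

Under MNL, a platform can explore optimally without knowing anything about the demand for unreviewed products. Once entrants may have particular rivals, this ignorance has a price. For substitute models, the price is at most the display capacity, and it is achieved by hiding each top product with weight inversely proportional to the cost of hiding it. When most customers do not buy, a large price comes from unknown correlation with incumbents: for one entrant, an unknown independent shock costs less than a factor of two.

Three questions remain open. First, our entrants are symmetric, and we have not determined the price when each has its own unknown rivals. Second, if successive entrants share one substitution pattern, early sales could help with later ones. Third, our closed form uses MNL demand among reviewed products, and it would be useful to know which other models give a price that is bounded in terms of $c$ alone.

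\appendix

\section{Decomposition of regret into epochs (Lemma~\ref{lem:epochs})}\label{app:epochs}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
(i) The unrevealed attractions are independent of the history. So the expected regret in round $t$, given the history and $S_t$, is $h(S_t)-d(S_t)$. Moreover,
\[
0\le\E\sum_td(S_t)\le\E\sum_tq(S_t)\le m,
\]
because the second sum is the expected number of reviews. Since $h\ge0$, we get $\Reg(\pi;P)=\Cost(\pi;P)-\E\sum_td(S_t)$, and (i) follows.

(ii) It suffices to consider a policy with finite regret, and hence finite cost. In an open state, every round costs at least $h([c])>0$. The policy therefore almost surely leaves every open state that it enters. In a closed state, $\OPT$ almost surely equals the revenue of $[c]$, since it is at least that revenue and has the same conditional mean. Hence a closed state is almost surely followed only by closed states. Consequently, the policy almost surely reaches and leaves every open state among $s_0,\dots,s_{m-1}$.

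Let $s(t)$ be the state in round $t$. The quantity $h+q-d$ is always non-negative, and it is at least $b(s)q$ in an open state $s$. Thus
\begin{align*}
\Reg(\pi;P)+m&\ge\E\sum_t\big(h(S_t)+q(S_t)-d(S_t)\big)\\
&\ge\E\sum_t\ind\{s(t)\text{ open}\}\,b(s(t))\,q(S_t)
=\E\sum_{k:\,s_k\text{ open}}b(s_k).
\end{align*}
The equality holds because $q(S_t)$ is the conditional probability of leaving the current state in round $t$.

(iii) A weighted policy has no cost in closed states. In an open state, normalize $\omega$ to have total weight one. Each round then has expected cost $\ip\omega h$ and leaves the state with probability $\ip\omega q$. The expected total cost in that state is $\ip\omega h/\ip\omega q$. Sum over the states and apply (i).
\end{proof}

\end{document}
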